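# Denoising or Memorizing on a Coin Flip: Meta-Reweighting Has No Small-Learning-Rate Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reweighting uses a small clean subset to learn which training labels to trust. Zhang et al. (2025) analyze it with reweighting step size $\alpha=\beta/\eta$, where $\eta$ is the learning rate, and describe a final phase that is sensitive to perturbations. We ask whether training has a limit as $\eta\to0$, as gradient descent does. For linearized networks and generic data, the limit exists until the clean-subset residual first vanishes. After that it can fail completely. For every $\beta>0$ and every clean-subset size $m\ge2$, we construct an open set of kernels, satisfying their sign assumption, on which (i) the first two phases filter the noise perfectly; (ii) as $\eta\to0$, the trained model alternates infinitely often between fitting the true labels and fitting the noisy ones; and (iii) any absolutely continuous randomness in the kernel, however small, makes the outcome a nearly fair coin flip. The cause is a fast oscillation of one sample weight, whose phase survives the limit. On the same kernels, the coin flip disappears when $\alpha\eta\to\infty$ and $\alpha\eta^2\to0$.

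## 1 Introduction

Over-parameterized networks can fit corrupted labels. Meta-reweighting counters this by learning a weight for each training sample, differentiating the loss on a clean subset through one step of training (Ren et al., 2018; Shu et al., 2019).

Zhang et al. (2025) study this procedure in the kernel regime. They scale the reweighting step size inversely with the learning rate and identify three phases. The weights first polarize, then filter the noise while the clean-subset loss falls, and finally become sensitive to perturbations. For the last phase, their theorem says only that filtering is no longer guaranteed. They attribute this to approximation errors that shrink with the learning rate and the inverse width.

It is natural to expect that shrinking these errors reveals a definite outcome. Gradient descent approaches gradient flow as the learning rate tends to zero, so the exact value of a small learning rate does not matter. *Does meta-reweighting have such a limit?* To our knowledge, this question has not been posed for their scaling. Earlier continuous-time analyses take both updates to be infinitesimal or hold the gradient alignments fixed. Appendix A reviews them.

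We show that the answer is no, even when the kernel is exactly constant and the gradients are exact. Our contributions are as follows.

- **A limit for the first two phases.** For generic data, the iterates converge as $\eta\to0$ up to the first time the clean-subset residual vanishes (Proposition 1).
- **No limit in the third phase.** On an open set of kernels, the model ends near the true labels or near the noisy labels according to the digits of $\eta$. A perturbation of order $\sqrt\eta$ switches the outcome, and the clean-subset loss is $O(\eta)$ in both cases (Theorem 1).
- **The role of the scaling.** On the same set, reweighting steps asymptotically larger than $1/\eta$ and smaller than $1/\eta^2$ always lead to the true labels (Theorem 2).

### 1.1 Notations

The training set is $\{(x_i,y_i)\}_{i=1}^n$, with observed labels $y_i$ and true labels $y_i^*$ in $\{\pm1\}$. Sample $i$ is *clean* if $\sigma_i:=y_iy_i^*=1$ and *noisy* otherwise. The held-out clean subset is $\{(x_j^v,y_j^v)\}_{j=1}^m$.

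We write $\mathbf e_j$ for the standard basis of $\mathbb R^m$, $\Pi$ for clipping to $[0,1]^n$, and $\Delta$ for the increment over one step. Norms are Euclidean or operator norms unless marked. Steps are indexed by $t$, and $\tau=\eta t$ is the *training time*.

## 2 Background and Meta Reweighting Framework

We use the algorithm of Zhang et al. (2025) with the squared loss, applied to the linearized network $f_\theta(x)=\langle\theta,\varphi(x)\rangle$. The kernel is $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$, and $\mathbf K$ is its Gram matrix on all $n+m$ inputs. Training starts from $\theta(0)=0$ and $w(0)=\frac12\mathbf 1$. We write $f_t$ for $f_{\theta(t)}$.

**Updates.** Let $l_i$ and $l_j^v$ be the training and clean-subset losses, and put $\hat\theta_t(w)=\theta(t)-\eta\sum_iw_i\nabla l_i(\theta(t))$. Then

$$w(t+1)=\Pi\Big(w(t)-\alpha\nabla_w\sum_jl_j^v\big(\hat\theta_t(w)\big)\Big|_{w=w(t)}\Big),\qquad \theta(t+1)=\hat\theta_t\big(w(t+1)\big).\tag{1}$$

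**Signed coordinates.** Write $\theta=\sum_ia_iy_i\varphi(x_i)$, and define

$$G_{il}=y_iy_lK(x_i,x_l),\qquad k_i=\big(y_iy_j^vK(x_i,x_j^v)\big)_{j\le m}\in\mathbb R^m.$$

The signed residuals $p_i=1-y_if(x_i)$ and $r_j=1-y_j^vf(x_j^v)$ are

$$p=\mathbf 1-Ga,\qquad r=\mathbf 1-\sum_ia_ik_i.$$

Let $B$ be the matrix with columns $p_ik_i$, and let $\hat r=r-\eta Bw$ be the look-ahead residual. Marking the next iterate by $+$, (1) becomes

$$w^+=\Pi(w+\alpha\eta B^\top\hat r),\qquad a_i^+=a_i+\eta w_i^+p_i.\tag{2}$$

**Rescaled form.** With $q=\sqrt\alpha\,r$ and $h=\eta\sqrt\alpha$,

$$w^+=\Pi\big(w+hB^\top(q-hBw)\big),\qquad q^+=q-hBw^+.\tag{3}$$

For frozen $B$, this is the primal-dual iteration of Chambolle and Pock (2011) for finding $w\in[0,1]^n$ with $Bw=0$.

## 3 Theoretical Analysis

Our examples satisfy the separation condition under which Zhang et al. (2025) prove their three-phase theorem.

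**Assumption 1.** For any two of the $n+m$ inputs, $K(x,x')>0$ if they have the same true class, and $K(x,x')<0$ otherwise.

### 3.1 Learning Dynamics

While the clean-subset residual is nonzero, a limit exists. This does not require Assumption 1.

**Proposition 1.** *Suppose that every family of at most $m$ of the vectors $k_i$ is linearly independent. There are $\tau_*\in(0,\infty]$ and a path $a^0(\tau)$ such that, whenever $\eta\to0$ and $\alpha\to\infty$,*

$$a(\lfloor\tau/\eta\rfloor)\to a^0(\tau)\quad\text{locally uniformly on }[0,\tau_*).$$

*If $\tau_*<\infty$, the clean-subset residual of $a^0(\tau)$ tends to zero as $\tau\uparrow\tau_*$.*

To describe what happens later, fix a tolerance $\epsilon$ and a training time $T$. A run **denoises** if

$$\frac1n\sum_i|f_t(x_i)-y_i^*|\le\epsilon\quad\text{for all }t\ge T/\eta.$$

It **memorizes** if the same holds with $y_i$ in place of $y_i^*$. The two outcomes are incompatible when the noise rate exceeds $\epsilon$.

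**Theorem 1.** *Fix $m\ge2$, $\beta>0$, $0<\rho<1/2$ and $0<\epsilon<\rho/2$. For all sufficiently large $n$ and any labels of which $\lfloor\rho n\rfloor$ are noisy, there are $T>0$ and a nonempty open set $\mathcal U$ of positive definite Gram matrices satisfying Assumption 1 such that the following hold for $\alpha=\beta/\eta$.*

1. *(Early and filtering phases) Let $\mathbf K\in\mathcal U$ and let $\eta$ be small. From step 1 until $\|r\|_\infty$ first falls to $\epsilon$ or below, every clean weight equals 1 and every noisy weight equals 0. Moreover, $\|r(t)\|=O(\sqrt\eta)$ uniformly over $t\ge T/\eta$.*

2. *(No limit) For every $\mathbf K\in\mathcal U$ there is a decreasing sequence $\eta_j\asymp j^{-2}$ such that the run with learning rate $\eta_j$ memorizes for even $j$ and denoises for odd $j$.*

3. *(Coin flip) For small $\eta$, both outcomes occur within distance $O(\sqrt\eta)$ of any given $\mathbf K\in\mathcal U$. If $\mathbf K$ is drawn from any probability density on $\mathcal U$, then*

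$$\liminf_{\eta\to0}\Pr(\text{denoises})\ge\tfrac12-\epsilon,\qquad\liminf_{\eta\to0}\Pr(\text{memorizes})\ge\tfrac12-\epsilon.$$

Random initialization can supply the randomness in item 3, however wide the network is.

**Corollary 1.** *Take inputs whose Euclidean Gram matrix $\mathbf K_0$ lies in $\mathcal U$. Let $\varphi(x)=\tilde d^{-1/2}Wx$, where $W$ has $\tilde d$ rows of independent standard Gaussian entries. For every sufficiently large width $\tilde d$, each outcome has probability at least $\frac12-2\epsilon$ over $W$ for all small $\eta$.*

*Proof.* The Gram matrix is Wishart. It has a density once $\tilde d\ge n+m$, and it converges in probability to $\mathbf K_0$. Apply item 3 conditionally on $\mathbf K\in\mathcal U$. ∎

### 3.2 The Source of the Randomness

The proof, given in Appendix B, follows three events.

**A weight oscillates.** Shortly before the clean-subset residual vanishes, one noisy sample is readmitted, and its weight swings between 0 and 1. A swing takes order $1/h$ steps, while the look-ahead term damps it over order $1/h^2$ steps. When $\alpha=\beta/\eta$ we have $h^2=\beta\eta$. The oscillation therefore survives for a positive training time and completes order $\eta^{-1/2}$ swings.

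**Its phase is recorded.** Let $\Phi$ be the phase when the residual vanishes. At that moment, part of the energy $\|w\|^2+\alpha\|r\|^2$ passes to $N$ other noisy samples. Each is readmitted with weight close to

$$\sqrt{(1+\xi)/N},\qquad \xi=\cos^2(\Phi/2).$$

These weights then stay nearly constant, because clean samples cancel their effect on the clean subset.

**The recorded value decides a race.** The cancellation lasts only while a certain clean sample remains underfitted. Learning the other clean samples raises its margin, and learning the noise lowers it. If $\xi$ is large, the cancellation lasts until the noise is memorized. If $\xi$ is small, it ends early and the noise is never learned.

## 4 Revisiting the Reweighting Step Size

The theorem of Zhang et al. (2025) allows any $\alpha=\Omega(1/\eta)$. On $\mathcal U$, the lower end of this range behaves differently from larger steps, which damp the oscillation before its phase is recorded.

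**Theorem 2.** *The set $\mathcal U$ and time $T$ in Theorem 1 can be chosen so that the following also holds. If $\alpha=\alpha(\eta)$ satisfies $\alpha\eta\to\infty$ and $\alpha\eta^2\to0$, then for every $\mathbf K\in\mathcal U$ the run denoises for all small $\eta$.*

For example, $\alpha=\eta^{-3/2}$ removes the coin flip on these kernels.

## 5 Conclusions

Under the scaling $\alpha=\beta/\eta$, meta-reweighting has a small-learning-rate limit until the clean subset is fitted, and in general none afterwards. No single limiting trajectory can describe the post-filtering phase, even under Assumption 1. The remaining uncertainty can be the whole difference between removing the noise and memorizing it.

Our results concern linearized networks with the squared loss. The set $\mathcal U$ is open but small and built by hand. We do not show that it contains the tangent kernel of a prescribed nonlinear architecture, and we report no experiments. Theorem 2 makes no claim outside $\mathcal U$.

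## A Previous Studies

### A.1 Theoretical Works for Data Reweighting

**Limiting dynamics.** The closest work is Zhang et al. (2025), from which we take the algorithm, the scaling and Assumption 1. Ivanova and Ablin (2023) obtain an ODE for warm-started reweighting on the simplex when both updates vanish at the same speed. They then take a fast-weight limit, assuming that the weights converge for frozen parameters. They also report oscillating trajectories in simulations. Du et al. (2026) study a weight ODE with constant gradient alignments. These analyses yield deterministic trajectories.

**Failure modes.** Zhai et al. (2023) show that reweighting reproduces empirical risk minimization when all weights have positive limits. Das et al. (2026) show that a one-step look-ahead can be biased toward the wrong data mixture. In Theorem 1, the same data and the same $\beta$ produce both success and failure at arbitrarily small learning rates.

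### A.2 Oscillation and Randomness in Deterministic Dynamics

**Primal-dual methods.** Lemma 1 is a form of the known contraction property of the Chambolle–Pock method (He and Yuan, 2012). Liu and Lu (2024) describe the spiraling of that method on linear programs. Proposition 1 adapts the one-sided Lipschitz uniqueness argument for discontinuous equations (Filippov, 1988).

**Random limits.** Non-unique or random limits of deterministic systems are known under strong constraining forces (Takens, 1980), at separatrix crossings (Neishtadt, 1991), and as spontaneous stochasticity (Drivas et al., 2020). Turning a rapidly winding phase into a probability is Poincaré's method of arbitrary functions, applied to coin tossing by Keller (1986). Kong and Tao (2020) find stochastic behavior in gradient descent when the learning rate is too large to resolve the objective. Here the losses are fixed quadratics and the learning rate tends to zero.

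## B Proof of Theorems 1 and 2

We begin with an energy inequality.

**Lemma 1.** *Consider step (3) with $\Pi$ the projection onto a closed convex set $Q$. If $\bar w\in Q$ and $B\bar w=0$, then*

$$\|w^+-\bar w\|^2+\|q^+\|^2\le\|w-\bar w\|^2+\|q\|^2-h^2\|Bw\|^2-(1-h^2\|B\|^2)\|w^+-w\|^2.\tag{4}$$

*Hence, if $h\|B(t)\|\le1$ and $\bar w(t)\in Q\cap\ker B(t)$, the distance $\|(w-\bar w,q)\|$ grows by at most the total variation of $\bar w$.*

*Proof.* The projection inequality gives

$$\|w^+-\bar w\|^2\le\|w-\bar w\|^2-\|w^+-w\|^2+2h\langle q-hBw,Bw^+\rangle.$$

Add the identity $\|q^+\|^2=\|q\|^2-2h\langle q,Bw^+\rangle+h^2\|Bw^+\|^2$. The terms containing $B$ sum to $h^2\|B(w^+-w)\|^2-h^2\|Bw\|^2$, which proves (4). The last claim follows from the triangle inequality. ∎

### B.1 The Construction

**Parameters.** Set $\tau_0=\epsilon/6$ and $\Lambda=4/\tau_0^2$, and choose $T\ge1$ with $(3+T)e^{-T}\le\epsilon/2$. The remaining parameters are chosen in the order

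$$n,\quad b,\quad g,\quad\delta,\quad\zeta,\quad\eta.$$

The first two are large and the others are small, each in terms of the earlier ones.

For one of these parameters $\varpi$, we write $o_\varpi(1)$ for a quantity that can be made arbitrarily small by choosing $\varpi$ and then the later parameters in turn, with the earlier ones fixed. We abbreviate $o_n(1)$ to $o(1)$. Constants in $O(\cdot)$ may depend on $n,b,g$, but not on $\delta,\zeta,\eta$. All bounds are uniform in time and over $\mathcal U$.

Multiplying $\mathbf K$ by a constant has the same effect on the predictions as multiplying $\eta$ by it with $\alpha$ fixed. After rescaling $\mathcal U$ and $T$, it therefore suffices to treat $\beta=\delta^{-1/2}$. We handle two regimes together:

- **(a)** $\alpha\eta=\delta^{-1/2}$.
- **(b)** $\alpha\eta\to\infty$ and $\alpha\eta^2\to0$.

In both, $h\to0$ and $\alpha\to\infty$.

**The base point.** Put $u=m-1$. The noisy samples consist of the *oscillators* $1,\dots,u$ and a set $H$ of size $N$. The clean samples consist of two samples $A,C$ and a set $D$ of size $M$. For large $n$ we have $M\ge N\ge3$. Let $\lambda=\sqrt{2N/3}$, and let the vectors $\chi_i$ be orthonormal.

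At the base point, $G$ is the Gram matrix of the vectors $\psi_i$ in the following table, where $F=k_C+\sum_{l\in D}k_l$.

| Sample | $k_i$ | $\psi_i$ |
|---|---|---|
| oscillator $j<u$ | $-\delta^{1/4}\mathbf e_j$ | $0$ |
| oscillator $u$ | $-2\mathbf e_u$ | $0$ |
| $l\in D$ | $\delta^{1/2}\mathbf 1$ | $\chi_l$ |
| $i\in H$ | $-g\mathbf e_m$ | $\sqrt\lambda\,\chi_i-\frac1M\sum_{l\in D}\chi_l$ |
| $C$ | $\mathbf e_u+b\mathbf e_m$ | $-\frac\Lambda N\sum_{i\in H}\psi_i$ |
| $A$ | $\delta^{-2}\sum_{j\le m}(1-j\delta F_j)\mathbf e_j$ | $\chi_A/\delta$ |

Let $\mathcal U$ consist of the positive definite $\mathbf K$ that satisfy Assumption 1 and whose $(G,k)$ is at distance less than $\zeta$ from the base point. This set is open.

It is also nonempty. At the base point, $G\succeq0$, $\sigma_i\sigma_lG_{il}\ge0$ and $\sigma_ik_i\ge0$. Add a small multiple of $I+\sigma\sigma^\top$ to $G$, and of $\sigma_i\mathbf 1$ to $k_i$. Then take the label-signed clean-subset block of $\mathbf K$ to be a large multiple of $I+\mathbf 1\mathbf 1^\top$. That block does not enter (2).

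The dynamics is unchanged if $r(0)$ and all $k_i$ are rotated together. By Gram–Schmidt, we may assume that

$$k_j\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)\qquad(j\le u).$$

This rotation depends only on $k_1,\dots,k_u$ and moves all vectors by $o_\zeta(1)$.

### B.2 Early and Filtering Phases

For every $i$ we have $\alpha\eta\,\sigma_ik_i^\top\hat r(0)\ge1$. The first step therefore sets all clean weights to 1 and all noisy weights to 0.

Define the *reduced run* by freezing all weights except those of the oscillators at these values, for $\tau\le(m+1)\delta$. We analyze it first, and then show that it agrees with the true run up to a certain step.

In the reduced run, $p_A=e^{-\tau/\delta^2}+o_\zeta(1)>0$. For $i\ne A$ we have $p_i=1+O(\delta)$ and $\Delta p_i=O(\eta)$. Hence $a_i=\tau+O(\delta^2)$ on $D\cup\{C\}$, and

$$r_j=(1-j\delta F_j)p_A+F_j\big(j\delta-\tau+O(\delta^2)\big)+\|k_j\|a_j+o_\zeta(1),\tag{5}$$

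where the term $\|k_j\|a_j$ is absent for $j=m$.

For $j\le u$, let $t_j$ be the first step $t\ge1$ with $k_j^\top\hat r>0$. Thus $w_j=0$ for $1\le t\le t_j$. Let $t_m$ be the first step with $q_m\le3m$. Since $F_j\ge\delta^{1/2}$, and $p_A$ is exponentially small in $1/\delta$ for $\tau\ge\delta/2$, (5) gives

$$\eta t_j=j\delta+O(\delta^2)\qquad(1\le j\le m).\tag{6}$$

We describe the last oscillator by the complex number $Z=2w_u-1+2\mathrm iq_u$.

**Lemma 2.** *In the reduced run, $\|(q_1,\dots,q_j)\|\le2/3$ for $t\ge t_j$ and $j\le u$. At step $t_m$, we have $w_j,q_j=o_\delta(1)$ for $j<u$. In regime (a), for $t\ge t_u$,*

$$|Z|=1+o_\delta(1),\qquad\Delta Z=2\mathrm ih\big(Z+o_\delta(1)\big).$$

*In regime (b), $Z(t_m)=o_\delta(1)$.*

*Proof.* Suppose that exactly the oscillators $1,\dots,j$ have been released. Let $\tilde B$ be the corresponding $j\times j$ block of $B$, and put $\tilde q=(q_1,\dots,q_j)$. Define $\bar w\in\mathbb R^j$ by requiring $-\tilde B\bar w$ to equal the first $j$ coordinates of $\sum_{i\text{ clean}}p_ik_i$. Then

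$$\bar w_i=M\delta^{1/4}(1+o_\delta(1))\quad(i<u),\qquad\bar w_u=\tfrac12+o_\delta(1).$$

The total variations of $\bar w$ and $\tilde B$ are $o_\delta(1)$, since the contribution of $A$ is exponentially small after $t_1$.

Put $v=(w_1,\dots,w_j)-\bar w$ and $R=\|(v,\tilde q)\|$. Apart from the change in $\bar w$, the pair $(v,\tilde q)$ performs step (3) with matrix $\tilde B$ and $Q=[0,1]^j-\bar w$, which contains 0. By Lemma 1, $R$ grows by at most $\|\Delta\bar w\|$ per step.

At step $t_j$ we have $k_j^\top q=o_\eta(1)$, so the new coordinates satisfy $q_j=o_\zeta(1)$ and $v_j=-\bar w_j$. Induction on $j$ gives $R=o_\delta(1)$ before $t_u$. It also gives $Z(t_u)=-1+o_\delta(1)$ and

$$R\le\tfrac12+o_\delta(1)\qquad(t\ge t_u).\tag{7}$$

This proves the first claim. From now on $j=u$.

*Regime (a).* Let $c=O(h)$ be the correction made by clipping in one step, so that

$$\Delta v=h\tilde B^\top\tilde q+c-\Delta\bar w+O(h^2),\qquad\Delta\tilde q=-h\tilde Bv+O(h^2).$$

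Put $S^2=\|\tilde Bv\|^2+\|\tilde B^\top\tilde q\|^2$, which equals $|Z|^2+o_\delta(1)$. The first-order rotation terms cancel in both $R^2$ and $S^2$, leaving

$$\Delta R^2=2\langle v,c\rangle+E,\qquad\Delta S^2=2\langle\tilde B^\top\tilde Bv,c\rangle+E',$$

where $E,E'=O(h^2+\|\Delta\bar w\|+\|\Delta\tilde B\|)$. These errors sum to $o_\delta(1)$, because there are $O(\delta/\eta)$ steps and $h^2\delta/\eta=\delta^{1/2}$.

A clipped weight is within $O(h)$ of 0 or 1, so $v_ic_i\le-\frac12\delta^{1/4}|c_i|$. The identity for $R^2$ then gives $\sum_t\|c\|_1=O(\delta^{-1/4})$. For $i<u$ we have $(\tilde B^\top\tilde Bv)_i=O(\delta^{1/2})$. Clipping in those coordinates therefore changes $S^2$ by $O(\delta^{1/4})$ in total.

Coordinate $u$ can be clipped only when $|2w_u-1|=1-O(h)$, and then $S\ge1-o_\delta(1)$. Counting from the latest such step, or from $t_u$, shows that $S\ge1-o_\delta(1)$ at all times. Together with (7), this gives $|Z|=1+o_\delta(1)$ and forces the other coordinates of $(v,\tilde q)$ to be $o_\delta(1)$.

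The formula for $\Delta Z$ is immediate when $c_u=0$. When $c_u\ne0$, the bound on $|Z|$ gives $q_u=o_\delta(1)$. Then $c_u=h\,o_\delta(1)$, and the formula still holds.

*Regime (b).* For small $h$, the two terms subtracted in (4) total at least $c_\delta h^2R^2$, for some $c_\delta>0$ independent of $\eta$. Indeed, $\tilde B$ has smallest singular value at least $\delta^{1/4}/2$. If no coordinate is clipped, the weight increment is $h\tilde B^\top(\tilde q-h\tilde Bv)$, so the two terms control both $v$ and $\tilde q$. If some coordinate is clipped, then $\|v\|\ge\delta^{1/4}/2$ while $R\le1$, so the first term suffices. Hence

$$R^+\le(1-c_\delta h^2/2)R+\|\Delta\bar w\|.$$

Since $h^2(t_m-t_u)\asymp\alpha\eta\delta\to\infty$, we get $R(t_m)=o_\delta(1)$. ∎

**The true run equals the reduced run up to $t_m$.** All $p_i$ are positive, so it suffices to check that $\sigma_ik_i^\top\hat r>0$ for each non-oscillator $i$ and each $t<t_m$.

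- For $t<t_u$, every coordinate of $\hat r$ is at least $-o_\zeta(1)$, and $\hat r_m\ge b\delta/2$. At the base point, $\sigma_ik_i\ge0$ and its last coordinate is positive. This gives the inequality.
- For $t_u\le t<t_m$, we have $q_m>3m$, while the other coordinates of $q$ have norm at most $2/3$. The inequality follows from $\|k_i\|\le2\sqrt m\,\sigma_ik_{i,m}$ and $\sqrt\alpha\,\hat r=q+o_\eta(1)$.

In particular, the true weights are perfectly polarized for $1\le t\le t_1$. By (5), $\|r(t_1)\|=O(\delta)$. This proves the first assertion of item 1.

**The phase.** For $1\le t\le t_u$ we have $\operatorname{Re}Z=-1$. In regime (a), let $\phi(t)$ be the argument of $Z(t)$ in the reduced run, taken in $(\pi/2,3\pi/2)$ up to $t_u$ and continued by small increments. Put $\Phi=\phi(t_m)$. Lemma 2 and (6) give

$$\Delta\phi=2h(1+o_\delta(1))\quad(t\ge t_u),\qquad\Phi=2\delta\sqrt{\beta/\eta}\,(1+o_\delta(1)).\tag{8}$$

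In both regimes, let $\xi=w_u(t_m)^2+q_u(t_m)^2=|1+Z(t_m)|^2/4$. Then

$$\xi=\tfrac12(1+\cos\Phi)+o_\delta(1)\ \text{ in (a)},\qquad\xi=\tfrac14+o_\delta(1)\ \text{ in (b)}.\tag{9}$$

### B.3 Recording the Phase

**Lemma 3.** *There is a step $t^\circ\ge t_m$ with $\eta t^\circ=O(\delta)$ at which, up to errors $o_b(1)$,*

$$q=0,\qquad w_i=\sqrt{(1+\xi)/N}\ \ (i\in H),\qquad w_i=1\ \ (i\in D\cup\{A\}),$$

*and all other weights vanish.*

*Proof.* For $O(1/h)$ steps after $t_m$, we have $B=B^*+o_\delta(1)$. The only nonzero columns of $B^*$ are the base-point values of $k_u$, $k_C$ and $k_i$ for $i\in H$.

In the fast time $s=h(t-t_m)$, the interpolated iterates are uniformly Lipschitz on bounded intervals. Passing to the limit in the projection inequality shows that every limit point solves

$$q'=-B^*w,\qquad w'\in B^{*\top}q-\mathcal N(w),\tag{10}$$

where $\mathcal N$ is the normal cone of $[0,1]^n$. The operator in (10) is a skew linear map plus a normal cone, so it is maximal monotone.

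By Brezis (1973, Theorem 3.1), such an inclusion has a unique Lipschitz solution from each admissible initial point. Its right derivative exists at all times, is the admissible velocity of least norm, and has nonincreasing norm. By uniqueness and compactness, the iterates stay within $o_\delta(1)$ of the solution on bounded intervals.

Monotonicity gives two more facts.

- Solutions for matrices $B^*$ and $B'$ are, at time $s$, at distance at most their initial distance plus $s\|B^*-B'\|\,\|(w,q)(0)\|$.
- The energy $\|w\|^2+\|q\|^2$ is nonincreasing. It is constant while no weight with a nonzero column equals 1.

Only $w_u,w_C,w_H,q_u,q_m$ move, so we discard the other coordinates. Up to $o_\delta(1)$, we may assume $\xi\le1$ and $q_m(0)=3m$. We follow the solution in three stages.

*Stage 1.* Slow time by a factor of $b$, which replaces $B^*$ by $B^*/b$. Up to $o_b(1)$, only the column of $C$ remains, and it equals $\mathbf e_m$. For that limiting matrix, $q_m$ falls to 0 while $w_C=1$. Then $(w_C,q_m)$ turns through a quarter circle to $(0,-1)$. The other coordinates do not move.

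*Stage 2.* From this state, take $g=0$, at the cost of an error $o_g(1)$. Since $q_u+bq_m<0$, the weight $w_C$ stays at 0. The pair $(w_u,q_u)$ solves $w_u'=-2q_u$, $q_u'=2w_u$ until it reaches $(0,\sqrt\xi)$, which takes time at most $\pi/2$.

The solution of (10) therefore comes within $o_b(1)$ of the state

$$w=0,\qquad(q_u,q_m)=(\sqrt\xi,-1).$$

Solutions of (10) never move apart, so it suffices to start exactly there.

*Stage 3.* The initial speed is $\iota=g\sqrt N$, so the speed never exceeds $\iota$. By symmetry $w_H=\omega\mathbf 1$, and the energy bound gives $N\omega^2\le2$. From $\|B^*w\|\le\iota$ we obtain

$$|bw_C-gN\omega|\le\iota,\qquad|2w_u-w_C|\le\iota.$$

Thus $w_C,w_u=o_g(1)$. No weight reaches 1, and the energy stays equal to $1+\xi$.

The right derivative of a weight below 1 is at least the corresponding entry of $B^{*\top}q$. Hence

$$-2q_u\le\iota,\qquad q_u+bq_m\le\iota,\qquad\omega'\ge-gq_m.$$

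Since $\omega<1$, the last inequality forces $q_m\ge-g$ at some time $s\le g^{-2}$. At that time, the first two inequalities give $q=o_g(1)$. Conservation of energy then gives $N\omega^2=1+\xi+o_g(1)$.

The three stages take $O(1/h)$ steps, which is training time $O(\alpha^{-1/2})$. ∎

### B.4 Post-Filtering Phase

Put $z_i=\lambda a_i$ for $i\in H$. Let $\bar a$ be the average of $a_l$ over $D$, and let $\bar z$ be the average of $z_i$ over $H$.

**Lemma 4.** *For all $t\ge t_m$, we have $\|q\|=O(1)$, $|p_A|\le e^{-1/\delta}$, $0\le a_l\le1+o(1)$ on $D$, and $0\le z_i\le2+o(1)$ on $H$. Moreover,*

$$b\,a_C=g\sum_{i\in H}a_i+O(\delta^{1/2}),\tag{11}$$

*the oscillators have $p_j=1+o_\zeta(1)$, and for $l\in D$ and $i\in H$,*

$$p_l=1-a_l+o(1),\qquad p_i=1+\bar a-z_i+o(1),\qquad p_C=1-\Lambda(\bar a-\bar z)+o(1).\tag{12}$$

*Proof.* We argue by induction with the crude bounds

$$0\le a_l,z_i\le3,\qquad|a_C|,|a_1|,\dots,|a_u|\le1,\qquad|1-\delta^{-2}a_A|\le\tfrac12e^{-1/\delta}.$$

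They hold at $t_m$. While they hold, $B$ is bounded independently of $\eta$. Lemma 1 with $\bar w=0$ then gives $\|q\|=O(1)$, so $r=o_\eta(1)$.

Since $r(0)-a_Ak_A=O(\delta)$ and $k_l=O(\delta^{1/2})$, it follows that

$$a_Ck_C+\sum_{j\le u}a_jk_j+\sum_{i\in H}a_ik_i=O(\delta^{1/2}).$$

Coordinate $m$ is (11). The other coordinates give $2a_u=a_C+O(\delta^{1/2})$ and $a_j=O(\delta^{1/4})$ for $j<u$. So $a_C$ and the oscillator coefficients are $o_g(1)$, and their effect on $p$ is negligible.

Ignoring them, at the base point,

$$(Ga)_l=a_l-\frac{N\bar z}{M\lambda},\qquad(Ga)_i=z_i-\frac1M\sum_{l\in D}(Ga)_l,\qquad(Ga)_C=-\frac\Lambda N\sum_{i\in H}(Ga)_i.$$

As $N\le M$ and $\lambda\to\infty$, this proves (12). Also $p_A=1-\delta^{-2}a_A+o_\zeta(1)$, and $p_j=1+o_\zeta(1)$ for the oscillators.

Finally, (2) moves each $a_i$ by $o_\eta(1)$, in the direction of the sign of $p_i$. We record the consequence for later use:

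> **(M)** Outside an $o(1)$ neighborhood of its target, $a_l$ can move only toward 1, and $z_i$ only toward $1+\bar a$.

Likewise, $\delta^{-2}a_A$ can move only toward 1 outside an $o_\zeta(1)$ neighborhood of 1. These facts preserve the crude bounds and give the stated ones. ∎

The bound on $q$ proves the second assertion of item 1.

**Two reference paths.** We next apply Lemma 1 on $\eta t^\circ\le\tau\le T$, for as long as the averages of $p$ over $H$ and over $D$ are at least $e^{-2T}/2$. Let $\Sigma_H$ and $\Sigma_D$ be the corresponding sums.

Take $\bar w=1$ on $D\cup\{A\}$ and $\bar w=\omega$ on $H$. Up to terms that are $o_\zeta(1)$ or exponentially small in $1/\delta$, the equation $B\bar w=0$ reads

$$bp_C\bar w_C=g\omega\Sigma_H-\delta^{1/2}\Sigma_D,\qquad2\bar w_u=p_C\bar w_C+\delta^{1/2}\Sigma_D,\qquad\bar w_j=\delta^{1/4}\Sigma_D\quad(j<u).$$

We solve the exact equation in two ways.

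- **Path I**, used while also $p_C\ge1/2$. Fix $\omega=\sqrt{(1+\xi)/N}$ and solve for $\bar w_C,\bar w_1,\dots,\bar w_u$.
- **Path II.** Fix $\bar w_C=0$ and solve for $\omega,\bar w_1,\dots,\bar w_u$.

In both cases, the solved entries are positive and of size $o_g(1)$, so $\bar w\in[0,1]^n$. Their total variation is also $o_g(1)$, because $p_i$ is Lipschitz in $\tau$ for $i\ne A$, with a constant independent of $b,g,\delta$.

Lemmas 1 and 3 now give, for Path I,

$$w_i=\sqrt{(1+\xi)/N}+o_b(1)\ \ (i\in H),\qquad w_l=1-o_b(1)\ \ (l\in D),\tag{13}$$

and for Path II,

$$\|w_H\|^2+\|\mathbf 1-w_D\|^2\le1+\xi+o_b(1).\tag{14}$$

**Lemma 5.** *If $\xi\ge1/2$, the run memorizes. If $\xi\le1/2-\epsilon$, it denoises.*

*Proof.* Let $\nu=\sqrt{2(1+\xi)/3}$. A dot denotes a one-step increment divided by $\eta$. At $t^\circ$, all $a_l$ and $z_i$ are $o(1)$. The $m+1$ samples outside $D\cup H$ have residuals bounded in terms of $\Lambda$, so they contribute $o(1)$ to the average error.

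*Memorization.* Here $1\le\nu\le2$. While Path I applies, (12) and (13) give

$$\dot a_l=1-a_l+o(1),\qquad\dot z_i=\nu(1+\bar a-z_i)+o(1).$$

Therefore $p_l=e^{-\tau}+o(1)$ and $p_i=P(\tau)+o(1)$, where $P'=e^{-\tau}-\nu P$ and $P(0)=1$. Comparison gives

$$e^{-2\tau}\le P\le(1+\tau)e^{-\tau}\le1.$$

In particular, $p_C=1+\Lambda(1-P)+o(1)\ge1-o(1)$. The conditions for Path I thus hold with room to spare until time $T$.

At time $T$,

$$|1-a_l|\le e^{-T}+o(1),\qquad|2-z_i|\le(2+T)e^{-T}+o(1).$$

By (M), both bounds persist forever. Hence all residuals on $D\cup H$ remain at most $(3+T)e^{-T}+o(1)\le\epsilon/2+o(1)$ in absolute value, and the run memorizes.

*Denoising.* Here $\nu\le1-2\tau_0$. While Path II applies, (14) shows that the average of $1-w_l$ is at most $\sqrt{3/M}=o(1)$. So $\bar a=1-e^{-\tau}+o(1)$. By Cauchy–Schwarz and $z_i\ge0$,

$$\dot{\bar z}=\frac\lambda N\sum_{i\in H}w_ip_i\le\frac\lambda{\sqrt N}\|w_H\|\big(1+\bar a+o(1)\big)\le\nu(1+\tau)+o(1).$$

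These estimates keep Path II valid up to $\tau_0$. At that time,

$$\bar z\le\tau_0-\tau_0^2+o(1),\qquad\bar a\ge\tau_0-\tau_0^2/2-o(1).$$

By (12) and the choice of $\Lambda$, we get $p_C\le-1+o(1)$.

We claim that this inequality persists forever. While $p_C<0$, the coefficient $a_C$ cannot increase. By (11), $\bar z$ then exceeds its value at $\tau_0$ by at most $o_\delta(1)$. Each $a_l$ is below $1/2$ at time $\tau_0$, since $\dot a_l\le1+o(1)$. By (M), it never falls below its value at that time. Thus (12) still gives $p_C\le-1+o(1)$, and the claim follows by induction. In particular, $\bar z\le\tau_0$ forever.

Path II therefore remains valid until $T$, when $\bar a=1-e^{-T}+o(1)$. By Lemma 4 and (M), the average of $|1-a_l|$ is at most $e^{-T}+o(1)$ from then on. Finally,

$$|f(x_l)-y_l^*|=|1-a_l|+o(1),\qquad|f(x_i)-y_i^*|=|2-p_i|\le|1-\bar a|+z_i+o(1).$$

The average error is at most $e^{-T}+\tau_0+o(1)\le\epsilon$, so the run denoises. ∎

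### B.5 Dependence on the Learning Rate and the Kernel

**Proof of Theorem 2.** In regime (b), (9) gives $\xi=\frac14+o_\delta(1)<\frac12-\epsilon$. Apply Lemma 5. ∎

For the rest of the proof we work in regime (a).

**Proof of item 2.** For fixed $t$, both $\phi(t)$ and $q_m(t)$ in the reduced run are continuous in $\eta$. Since $q_m$ strictly decreases with $t$, the step $t_m$ changes locally by at most one. By (8),

$$\limsup_{\eta'\to\eta}|\Phi(\eta')-\Phi(\eta)|\le3h,\qquad\Phi(\eta)\asymp\eta^{-1/2}.$$

Fix a small $\eta_0$. For large $j$, set

$$\eta_j=\sup\{\eta\le\eta_0:\Phi(\eta)\ge j\pi\}.$$

Then $|\Phi(\eta_j)-j\pi|\le3h$, so the sequence is decreasing and $\eta_j\asymp j^{-2}$. By (9), $\xi$ is close to 1 for even $j$ and close to 0 for odd $j$. Apply Lemma 5, and shift the index by an even integer. ∎

**Proof of item 3.** Fix all entries of the kernel except $\kappa=k_{C,m}$, taken in the rotated coordinates.

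The oscillators have $k_{j,m}=0$. Hence $a(t)$, $w(t)$ and $\phi(t)$ in the reduced run *do not depend on $\kappa$*, while $r_m(t)$ is affine in $\kappa$ with slope $-a_C(t)$.

Near $t_m$ we have $a_C=m\delta(1+o_\delta(1))$, and $r_m$ falls by $\eta b(1+o_\delta(1))$ per step. As $\kappa$ increases, $t_m$ therefore descends through consecutive integers. It keeps each value on an interval of length

$$\frac{\eta b}{m\delta}\,(1+o_\delta(1)).$$

By (8), consecutive values of $\Phi$ differ by $2h(1+o_\delta(1))$. With all parameters except $\eta$ fixed, $\Phi$ thus makes a full turn over a $\kappa$-interval of length of order $\eta/h\asymp\sqrt\eta$. With (9) and Lemma 5, this proves the first assertion.

Now fix any interval of admissible $\kappa$. As $\eta\to0$, it contains an unbounded number of turns. The proportion on which $\Phi$ lies in a given arc of length $\ell$ modulo $2\pi$ is therefore eventually $\ell/2\pi+o_\delta(1)$. The error bound does not depend on the interval.

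The run memorizes when $\cos\Phi\ge o_\delta(1)$ and denoises when $\cos\Phi\le-2\epsilon-o_\delta(1)$. Up to $o_\delta(1)$, these conditions hold on proportions

$$\frac12\qquad\text{and}\qquad\frac12-\frac{\arcsin2\epsilon}{\pi}\ge\frac12-\frac{2\epsilon}3,$$

where we used $\epsilon<1/4$. Both proportions are thus eventually at least $\frac12-\epsilon$.

Approximation in $L^1$ by step functions extends the lower limits to any density of $\kappa$. The rotation depends only on $k_1,\dots,k_u$ and preserves Lebesgue measure in $k_C$. Fubini's theorem and Fatou's lemma then extend them to any density on $\mathcal U$. ∎

## C Proof of Proposition 1

**Limit points.** By (2), $\|\Delta a\|\le\eta(\sqrt n+\|G\|\|a\|)$. The interpolated paths are therefore uniformly Lipschitz on bounded intervals of training time. Along a subsequence, they converge locally uniformly and the weights converge weak-$*$. The limits satisfy $\dot a_i=w_ip_i$ with $0\le w_i\le1$.

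Near a time at which the limit has $p_ik_i^\top r>0$, the discrete weight rises by at least a constant times $\alpha\eta$ per step until it reaches 1. This takes training time $O(1/\alpha+\eta)\to0$, so the limiting weight is 1 there. Likewise it is 0 where $p_ik_i^\top r<0$.

Thus, almost everywhere, $\dot a_i$ lies between 0 and $p_i$, and

$$\dot a_i=\max(p_i,0)\ \text{ if }k_i^\top r>0,\qquad\dot a_i=\min(p_i,0)\ \text{ if }k_i^\top r<0.\tag{15}$$

These conditions do not involve $\alpha$.

**Uniqueness while $r\ne0$.** Let two solutions $a,a'$ agree at a time when $r\ne0$, and put $J=\{i:k_i^\top r=0\}$ at that time. By hypothesis, $|J|<m$ and the vectors $k_i$ with $i\in J$ are independent. Since $r-r'=-\sum_i(a_i-a_i')k_i$, there is a constant $L$ with

$$\|a-a'\|\le L\big(\|r-r'\|+\|(a-a')_{J^c}\|\big).$$

For $i\notin J$, both solutions locally use the same branch of (15), so $|\dot a_i-\dot a_i'|\le|p_i-p_i'|$.

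For any $i$, suppose that $k_i^\top r>k_i^\top r'$. Then either $k_i^\top r>0$ or $k_i^\top r'<0$. In both cases, (15) gives $\dot a_i\ge\dot a_i'-|p_i-p_i'|$. Combining this with the symmetric case,

$$\frac12\frac d{d\tau}\|r-r'\|^2=-\sum_i(\dot a_i-\dot a_i')\,k_i^\top(r-r')\le L'\|a-a'\|\,\|r-r'\|$$

for a constant $L'$. Gronwall's inequality, applied to $\|r-r'\|^2+\|(a-a')_{J^c}\|^2$, shows that the solutions agree locally.

Let $a^0$ be any limit point, and let $\tau_*$ be the first zero of its clean-subset residual, or $\infty$ if there is none. All limit points agree with $a^0$ on $[0,\tau_*)$, which proves the proposition. ∎
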